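# Two TensorSketches suffice: linear sketch size for Tucker decomposition and tensor-structured least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorSketch compresses the least squares subproblems of tensor decompositions in one pass over a sparse input. Its known guarantees require a number of rows quadratic in the number $d$ of unknowns. Leverage score sampling, which must revisit the input, requires a nearly linear number. Ma and Solomonik asked whether the TensorSketch bound can be improved.

We show that, at any fixed tensor order, two independent TensorSketches with $O(d/\epsilon)$ rows give a $(1+\epsilon)$-approximate solution of the Kronecker regression problem underlying Tucker-ALS, with no assumption on coherence. Both the number of sketches and the number of rows are optimal: one TensorSketch needs $\Omega(d^2)$ rows, whatever solver is used. The result extends to every left-hand-side matrix whose Gram matrix is available, with $O(d/\epsilon)+d\,\mathrm{polylog}(d)$ rows. We also prove that one TensorSketch of nearly linear size embeds incoherent subspaces. As an application, we obtain a one-pass Tucker algorithm whose sketches have size proportional to the output and change in only a constant number of entries per nonzero.

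## 1 Introduction

Tucker and CP decompositions represent a large tensor by a few small factors [10]. They are usually computed by alternating least squares (ALS), which repeatedly solves problems of the form $\min_X\|PX-B\|_F$. Here $B$ is a matricization of the input, and $P$ is a Kronecker or Khatri–Rao product of the current factor matrices. For a Tucker decomposition of order $N$ and rank $R$, the matrix $P$ has $d=R^{N-1}$ columns.

Ma and Solomonik [11] analyzed two ways to shrink these problems. Leverage score sampling uses a number of rows nearly linear in $d$, but it depends on $P$ and so needs repeated access to the tensor. TensorSketch [16] is independent of $P$, has one nonzero per column, and can be applied to $P$ by fast Fourier transforms. Its guarantee, however, needs $d^2$ rows. The two methods behaved similarly in the experiments of [11], and that paper ends by asking for better TensorSketch bounds.

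The quadratic bound goes back to Avron, Nguyen and Woodruff [2] and rests on a second moment calculation. Going further is difficult because TensorSketch contains little randomness. Its $s^q$ columns are generated from $2qs$ random values, and even four columns can be dependent.

### 1.1 Our Contributions

We keep TensorSketch unchanged, draw it twice, and let each copy correct the error of the other. The solver uses a feature of ALS subproblems: the matrix $P^TP$ is known exactly. For Tucker decomposition it is the identity.

The paper makes the following contributions, stated here for fixed order and failure probability.

- **Linear sketch size.** Two TensorSketches with $O(d/\epsilon)+d\,\mathrm{polylog}(d)$ rows solve least squares to relative error $\epsilon$ for every $P$ (Theorem 4.1). For Tucker-ALS the second term disappears (Corollary 4.2).
- **Matching lower bounds.** On Tucker subproblems, one TensorSketch needs $\Omega(d^2)$ rows, and every oblivious sketch of a sufficiently large tensor needs $\Omega(d/\epsilon)$ rows (Theorem 4.3).
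- **A spectral bound for TensorSketch.** One copy of nearly linear size is a subspace embedding for incoherent factor matrices. A polylogarithmic number of copies embeds every subspace (Theorem 4.4).
- **One-pass Tucker decomposition.** For fixed accuracy, sketches with $O(sR+R^N)$ entries support any number of ALS sweeps. Each nonzero of the tensor changes $2N+2$ of these entries (Corollary 5.1).

The main difficulty is that the solver reuses the same two sketches many times. We split each use into a part that involves previously unused hash values and a remainder. Products of the first parts decay as they would for fresh sketches. The first occurrence of a remainder is small enough that it can be bounded in Frobenius norm, so later occurrences never have to be analyzed.

### 1.2 Organization

Sections 2 and 3 give the background. Section 4 states the algorithm and the main theorems. Section 5 treats initialization and reuse of the sketches, Section 6 gives the costs, and Section 7 concludes. The appendices contain the proofs.

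## 2 Background

### 2.1 Notation

We write $[s]=\{1,\dots,s\}$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The mode-$n$ matricization of a tensor $\mathcal T$ is $T_{(n)}$, and $\times_n$ is the mode-$n$ product. Logarithms are in base two. The letter $C$ denotes an absolute constant that may change between occurrences. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ may depend on the tensor order.

### 2.2 Tucker and CP Decompositions with ALS

Let $\mathcal T$ have order $N$ and size $s\times\cdots\times s$. In Tucker-ALS, also called HOOI, the factor matrices $A^{(j)}\in\mathbb R^{s\times R}$ have orthonormal columns. The update of mode $n$ solves

$$
\min_{\operatorname{rank}X\le R}\|PX-B\|_F,\qquad P=\bigotimes_{j\ne n}A^{(j)},\quad B=T_{(n)}^T. \tag{2.1}
$$

Since $P^TP=I$, its solution is a best rank-$R$ approximation of the unconstrained solution $P^TB$.

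In CP-ALS there is no rank constraint, and $P$ is a Khatri–Rao product with $R$ columns. In that case $P^TP$ is the Hadamard product of the Gram matrices of the factors.

### 2.3 Previous Work

Pagh [16] introduced TensorSketch, and Avron et al. [2] proved that $O(3^qd^2/\epsilon^2)$ rows give a subspace embedding at order $q$. This bound underlies its use for Kronecker regression [6] and Tucker decomposition [11, 12].

Nearly linear sizes are known for other methods. Sampling [5, 7, 11] is not oblivious. The recursive embedding of nearly linear size of Ahle et al. [1] and Khatri–Rao embeddings [3, 4] have dense columns. One can also compress the output of TensorSketch by a second embedding, but applying the composition to $P$ still passes through dimension $d^2$.

For sparse sketches with independent columns, Nelson and Nguyen proved a nearly linear upper bound with polylogarithmic sparsity [14], which Theorem 4.4 extends to TensorSketch. They also proved a quadratic lower bound for one nonzero per column [15], and Theorem 4.3(a) adapts its collision argument.

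Camaño et al. [4] base the analysis of sketching algorithms on the smallest singular value alone. Huang, Rudelson and Tikhomirov [9] show that this value can tend to zero for any fixed number of stacked CountSketches with $O(d)$ rows. Theorem 4.1 therefore cannot be obtained from a constant bound on it.

The hash function of TensorSketch is a form of simple tabulation. Pătraşcu and Thorup [17] showed that two such functions support cuckoo hashing, a combinatorial analogue of our result for coordinate subspaces. Our proof also borrows two general ideas. One is the splitting of an operator into creation, preservation and annihilation parts [8]. The other is the replacement of matrix powers by sums over self-avoiding walks [13].

## 3 Background on Sketching

### 3.1 TensorSketch

**Definition 1 (TensorSketch [16]).** For $n\in[q]$ and $i\in[s]$, draw independent uniform values $h(n,i)\in\mathbb Z_m$ and $\sigma(n,i)\in\{-1,1\}$. The order $q$ TensorSketch is the matrix $S\in\mathbb R^{m\times s^q}$ whose column $(i_1,\dots,i_q)$ has the single nonzero $\prod_n\sigma(n,i_n)$, placed in row $\sum_nh(n,i_n)$.

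Order one gives CountSketch. The analysis in [11] uses only 3-wise and 4-wise independent tables. We use independent tables, although $O(\log d)$-wise independence suffices for Theorem 4.1 (see Appendix A.4).

### 3.2 Leverage Scores of Slices

**Definition 2 (Slice weight and slice coherence).** Let $Q\in\mathbb R^{s^q\times d}$ be an orthonormal basis for the column space of $P$. Let $Q_{(n,i)}$ consist of the rows whose $n$th index is $i$. Set

$$
\rho=\max\Big\{1,\ \max_{n,i}\|Q_{(n,i)}\|_F^2\Big\},\qquad \mu=\max_{n,i}\|Q_{(n,i)}\|_2^2 .
$$

Always $\rho\le d$ and $\mu\le1$. Suppose $P$ is a Kronecker product of $q$ matrices, each with $R$ orthonormal columns. Then $\rho\le R^{q-1}=d/R$, and $\mu$ is the largest leverage score of any factor matrix.

## 4 Sketched Linear Least Squares with Two TensorSketches

Let $S_1,S_2$ be independent TensorSketches with $m$ rows each. Suppose first that $P^TP=I$, and put $Z_c=S_cP$ and $Y_c=S_cB$. Starting from $X=0$, consider the iteration

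$$
X\leftarrow X+Z_c^T(Y_c-Z_cX),\qquad c=1,2,1,2,\dots \tag{4.1}
$$

A *round* consists of the steps $c=1$ and $c=2$. Algorithm 1 computes the fixed point of a round, after a change of variables that makes $P$ orthonormal.

**Algorithm 1 (Two-sketch least squares).**

1. **Input:** $S_cP$ and $Y_c=S_cB$ for $c=1,2$, and $P^TP$.
2. $W\leftarrow(P^TP)^{-1/2}$.
3. $Z_c\leftarrow S_cPW$ and $E_c\leftarrow Z_c^TZ_c-I$ for $c=1,2$.
4. **Return** $\widetilde X=W(I-E_2E_1)^{-1}(Z_2^TY_2-E_2Z_1^TY_1)$.

**Theorem 4.1 (Two TensorSketches for Linear Least Squares).** *Fix $P\in\mathbb R^{s^q\times d}$ of full column rank, a matrix $B$ with $s^q$ rows, and $\epsilon,\delta\in(0,1)$. Suppose*

$$
m\ \ge\ C^q\left(\frac{d}{\epsilon\delta}+\rho\,\log^{Cq}(4d)\right).
$$

*With probability at least $1-\delta$, the matrix $I-E_2E_1$ is invertible and*

$$
\|P\widetilde X-B\|_F^2\le(1+\epsilon)\min_X\|PX-B\|_F^2 .
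$$

*On the same event, if $P^TP=I$, then $t$ rounds of (4.1) give an iterate $X$ with $\|X-\widetilde X\|_F\le4\sqrt d\,4^{-t}\|\widetilde X\|_F$.*

For CP-ALS, this replaces the term $R^2$ in the sketch size by $R\,\mathrm{polylog}(R)$. For Tucker-ALS, the bound $\rho\le d/R$ removes the logarithms.

**Corollary 4.2 (Two TensorSketches for Tucker-ALS).** *Let $P$ and $B$ be as in (2.1). Each of the following holds with probability at least $1-\delta$.*

*(a) With $m=O(R^{N-1}/(\epsilon\delta))$, the matrix $\widetilde X$ is a $(1+\epsilon)$-approximate solution of the unconstrained problem.*

*(b) With $m=O(R^{N-1}/(\epsilon^2\delta))$, a best rank-$R$ approximation of $\widetilde X$ is a $(1+\epsilon)$-approximate solution of (2.1).*

| Method | Oblivious | Unconstrained | Rank-constrained |
|---|---|---|---|
| Leverage score sampling [11] | no | $d\log d+d/\epsilon$ | $d\log d+d/\epsilon^2$ |
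| One TensorSketch [11] | yes | $d^2+d/\epsilon$ | $d^2+d/\epsilon^2$ |
| Two TensorSketches | yes | $d/\epsilon$ | $d/\epsilon^2$ |

*Table 1. Sufficient sketch sizes for $d=R^{N-1}$, at fixed $N$ and $\delta$. The term $d\log d$ appears in the proof in [11] and is suppressed in the statement there.*

The next theorem shows that Corollary 4.2(a) is optimal in both the number of sketches and the number of rows.

**Theorem 4.3 (Lower Bounds).** *Let $s\ge R\ge2$ and $d=R^q$. Let $P$ range over Kronecker products of $q$ matrices of size $s\times R$ with orthonormal columns. Consider any algorithm that receives $P$, $S$ and $SB$.*

*(a) If $S$ is one TensorSketch with $m\le d^2/2^{q+1}$, then on some input the algorithm fails to achieve any finite approximation factor with probability at least $1/3$. This holds with or without the rank constraint.*

*(b) Let $S$ be any random matrix with $M$ rows, drawn independently of the input. If the algorithm returns a $(1+\epsilon)$-approximate unconstrained solution with probability at least $0.9$ on every input, then $M=\Omega(\min\{s^q,d/\epsilon\})$.*

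The hard input in part (a) has coherent factor matrices. Some coherence is necessary for such an example.

**Theorem 4.4 (Singular Value Bound for TensorSketch).** *Let $S$ be the vertical stack of $b\ge1$ independent TensorSketches with $m$ rows each, scaled by $b^{-1/2}$. Fix $Q\in\mathbb R^{s^q\times d}$ with orthonormal columns, and suppose $bm\ge d$. With probability at least $1-\delta$,*

$$
\|Q^TS^TSQ-I\|_2\le\log^{Cq}(4d/\delta)\left(\sqrt{\frac d{bm}}+\frac\mu b\right).
$$

Take $b=1$, and suppose all leverage scores of the factor matrices are at most $1/\mathrm{polylog}(d/\delta)$. The theorem can then replace the singular value lemma of [11], so the guarantee proved there holds with $d\,\mathrm{polylog}(d/\delta)$ in place of $d^2/\delta$.

For an arbitrary subspace, $b=\mathrm{polylog}(d/\delta)/\epsilon$ copies with $d\,\mathrm{polylog}(d/\delta)/\epsilon^2$ rows in total give distortion $\epsilon$.

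## 5 Initialization and Reuse of the Sketches

Like the bounds of [11, 12], Corollary 4.2 assumes that $P$ is independent of the sketches. This assumption fails when a sketch is reused across sweeps. The following procedure avoids the problem by keeping the factor matrices inside subspaces found by a randomized range finder.

**Algorithm 2 (One-pass Tucker compression).**

1. In one pass, apply two CountSketches with $O(R/\epsilon)$ rows to each $T_{(n)}^T$. In the same pass, apply two order $N$ TensorSketches with $O(R^N/\epsilon^{N+2})$ rows to $\operatorname{vec}(\mathcal T)$. Draw all sketches independently.
2. For each $n$, choose $U^{(n)}\in\mathbb R^{s\times k}$ with orthonormal columns whose span contains the rows of the two mode-$n$ sketches. Here $k=\min\{s,O(R/\epsilon)\}$.
3. Run Algorithm 1 with $P=\bigotimes_nU^{(n)}$ and $B=\operatorname{vec}(\mathcal T)$. Reshape the result into a core tensor $\widetilde{\mathcal C}$.

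For a $k\times\cdots\times k$ tensor $\mathcal L$, write $U\mathcal L=\mathcal L\times_1U^{(1)}\cdots\times_NU^{(N)}$. Let $\tau=\min_{\mathcal L}\|\mathcal T-U\mathcal L\|_F$.

**Corollary 5.1 (One-pass Tucker Decomposition).** *Let $0<\epsilon\le1/2$. With probability at least $0.9$, simultaneously for all $\mathcal L$,*

$$
(1-\epsilon)\|\mathcal T-U\mathcal L\|_F\le\big(\tau^2+\|\widetilde{\mathcal C}-\mathcal L\|_F^2\big)^{1/2}\le(1+\epsilon)\|\mathcal T-U\mathcal L\|_F. \tag{5.1}
$$

*On the same event, if $\mathcal L$ is a best approximation of $\widetilde{\mathcal C}$ of Tucker rank $(R,\dots,R)$, then $U\mathcal L$ is a $(1+O(\epsilon))$-optimal approximation of $\mathcal T$ of that rank.*

Inequality (5.1) covers every iterate of ALS on $\widetilde{\mathcal C}$, for any number of sweeps. It does not assert that ALS finds the global optimum of the small problem.

The one-pass method of Sun et al. [19] has comparable storage at fixed $N$ and $\epsilon$, but with its Gaussian maps each nonzero changes the entire core sketch. The TensorSketch guarantee used in [12] requires a core sketch of size $R^{2N}$.

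## 6 Cost Analysis

Consider a Tucker subproblem, with $d=R^{N-1}$ and $s$ right-hand sides.

- Forming $Y_1,Y_2$ takes $O(\operatorname{nnz}(\mathcal T))$ updates to $2ms$ stored numbers.
- Forming $Z_1,Z_2$ by fast Fourier transforms costs $O(sR+md\log m)$ [11, 16].
- Algorithm 1 costs $O(md^2+mds)$. Alternatively, a round of (4.1) costs $O(md)$ per right-hand side, and $O(\log(d/\eta))$ rounds compute $\widetilde X$ to relative precision $\eta$.

As functions of $m$, the costs of the direct method equal those of sketch-and-solve with one TensorSketch. At fixed accuracy, the size for which a guarantee holds falls from $O(d^2)$ to $O(d)$. Storage therefore falls from $O(sR^{2N-2})$ to $O(sR^{N-1})$, and the cost of the direct solve falls by a factor of order $R^{N-1}$.

## 7 Conclusions

The quadratic sketch size of TensorSketch is necessary for one copy and disappears with two. For Tucker-ALS, an oblivious sketch with two nonzeros per column thus meets or improves on the bounds that [11] obtains by leverage score sampling.

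The results have three limitations. The constants grow with the order, were not optimized, and have not been tested numerically. For general matrices, we do not know whether the term $\rho\,\mathrm{polylog}(d)$ is needed. Finally, Algorithm 1 uses $P^TP$, and Theorem 4.1 makes no claim about the minimizer of the stacked sketched residual.

## A Detailed Proofs for Section 4

Appendix A.1 expresses multiplication by the sketching error as an operator on Fourier coefficients. Appendices A.2 and A.3 bound its parts. Appendices A.4–A.6 prove the theorems. Throughout, $Q$ has $d$ orthonormal columns.

### A.1 Fourier Expansion of TensorSketch

**Words and links.** A *letter* $a=(n,i)$ consists of a mode and an index. A *word* is a set of letters from distinct modes.

For a word $x$, let $I_x$ consist of the rows of the $s^q\times s^q$ identity whose multi-index contains $x$, ordered by the remaining indices. Put $Q_x=I_xQ$, so that $Q_\emptyset=Q$ and $\|Q_x\|_2\le1$. The words on a fixed set of modes partition the rows. Summing over these words, for any vector $v$ and matrix $L$,

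$$
\sum_x\|I_xv\|_2^2=\|v\|_2^2,\qquad \sum_x\|LQ_x^T\|_F^2=\|L\|_F^2,\qquad\sum_x\|Q_x\|_F^2=d. \tag{A.1}
$$

A *link* $u=(x,y)$ consists of two disjoint nonempty words on the same set of modes. We set $u(a)=1$ on $x$, $u(a)=-1$ on $y$, and $u(a)=0$ elsewhere. Group the off-diagonal entries of $S_c^TS_c$ by the letters in which the row and column indices differ. This gives

$$
\mathsf E_c:=QQ^T(S_c^TS_c-I)=\sum_u\eta_{c,u}M_u,\qquad M_u=QQ_x^TI_y,
$$

where

$$
\eta_{c,u}=\prod_{a\in x\cup y}\sigma_c(a)\cdot\mathbf 1\Big[\sum_au(a)h_c(a)=0\Big].
$$

By (A.1),

$$
\sum_u\|LM_uv\|_2^2\le2^q\|LQ\|_F^2\|v\|_2^2. \tag{A.2}
$$

**States and frequencies.** A *state* $\psi$ is a function of the hash tables with values in a complex Euclidean space, usually $\mathbb C^{s^q}$. Its norm is given by $\|\psi\|^2=\mathbb E\|\psi\|_2^2$.

A *frequency* $\xi$ assigns an element $\xi_c(a)\in\mathbb Z_2\times\mathbb Z_m$ to each sketch $c$ and letter $a$. The value $(j,\kappa)$ contributes the factor $\sigma_c(a)^je^{2\pi\mathrm i\kappa h_c(a)/m}$, and $\chi_\xi$ is the product of all these factors. The functions $\chi_\xi$ form an orthonormal basis, so

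$$
\psi=\sum_\xi\hat\psi(\xi)\chi_\xi,\qquad\|\psi\|^2=\sum_\xi\|\hat\psi(\xi)\|_2^2 .
$$

We repeatedly use the following consequence of Cauchy–Schwarz. If at most $\nu$ terms share any one frequency, then

$$
\Big\|\sum_tv_t\chi_{\zeta(t)}\Big\|^2\le\nu\sum_t\|v_t\|_2^2. \tag{A.3}
$$

Let $\mathcal H_k$ contain the states whose frequencies have at most $2k$ nonzero values in each mode, counted over all sketches.

**The symbol $\Lambda$ denotes a quantity at most $(k+2)^{Cq}$**, with $C$ allowed to change between occurrences. In particular, at most $\Lambda$ words or links can be formed from the support of a frequency occurring in $\mathcal H_{k+2}$. Unless stated otherwise, input states lie in $\mathcal H_k$, and operator norms are taken on $\mathcal H_k$.

**Moves.** Fix a sketch $c$. Let $\kappa\cdot u$ be the frequency with value $(1,\kappa u(a))$ at each letter $a$ of $u$ in that sketch, and value zero elsewhere. Since $\eta_{c,u}=m^{-1}\sum_{\kappa\in\mathbb Z_m}\chi_{\kappa\cdot u}$,

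$$
\mathsf E_c\psi=\frac1m\sum_{\xi,u,\kappa}M_u\hat\psi(\xi)\,\chi_{\xi+\kappa\cdot u}. \tag{A.4}
$$

We call $(\xi,u,\kappa)$ a *move* from $\xi$ to $\zeta=\xi+\kappa\cdot u$. A move changes the value of every letter $a$ of $u$. That letter *is born* if $\xi_c(a)=0$, *dies* if $\zeta_c(a)=0$, and *persists* otherwise. A born letter determines $\kappa$ from $\zeta$ and $u$. A dying letter determines $\kappa$ from $\xi$ and $u$.

Restricting (A.4) to five disjoint classes of moves defines five operators.

| Operator | Moves |
|---|---|
| $\mathsf F_c$ | Every letter is born. |
| $\mathsf H_c$ | No letter dies, a letter of $x$ is born, and some letter persists. |
| $\mathsf G_c$ | No letter dies, all letters of $x$ persist, and a letter of $y$ is born. |
| $\mathsf O_c$ | Every letter persists. |
| $\mathsf D_c$ | Some letter dies. |

Put $\mathsf A_c=\mathsf F_c+\mathsf H_c$. Then

$$
\mathsf E_c=\mathsf A_c+\mathsf G_c+\mathsf O_c+\mathsf D_c .
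$$

Each operator maps $\mathcal H_k$ into $\mathcal H_{k+1}$. The space of states is a tensor product with one factor for each sketch and one for the vector value. We say that an operator *ignores* a sketch if it is the tensor product of the identity on that factor with an operator on the others. Operators with subscript $c$ ignore every sketch $c'\ne c$.

### A.2 Bounds for Moves That Create Letters

**Lemma A.1.** *Let $\mathsf T$ be one of $\mathsf F_c,\mathsf H_c,\mathsf A_c,\mathsf G_c$. Then*

$$
\|\mathsf T\psi\|^2\le\frac\Lambda m\sum_{(\xi,u)}\|M_u\hat\psi(\xi)\|_2^2, \tag{A.5}
$$

*where the sum is over those $(\xi,u)$ that occur in a move of $\mathsf T$. If $\mathsf L$ ignores sketch $c$, then*

$$
\|\mathsf L\mathsf T\psi\|^2\le\frac\Lambda m\sum_u\|\mathsf LM_u\psi\|^2. \tag{A.6}
$$

*In particular, $\|\mathsf T\|\le\Lambda\sqrt{d/m}$ and $\|\mathsf G_c\|\le\Lambda/\sqrt m$.*

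*Proof.* No letter dies, so $u$ lies in the support of $\zeta_c$. Some letter is born, and it determines $\kappa$. Hence at most $\Lambda$ moves end at each frequency. Inequality (A.5) follows from (A.3) after summing over the $m$ values of $\kappa$.

For (A.6), expand $\psi$ in the frequencies of sketch $c$ only, with coefficients that are states in the other sketches. The operator $\mathsf L$ acts on these coefficients separately, and the same count applies.

The bound on $\|\mathsf T\|$ follows from (A.2). For $\mathsf G_c$, there are at most $\Lambda$ choices of $x$ for each $\xi$. Use $\|M_uv\|_2\le\|I_yv\|_2$ and sum over $y$ by (A.1). ∎

A factor $\Lambda$ at every step would introduce logarithms into the sketch size. The next two lemmas remove it from the leading term.

**Lemma A.2.** *If $m\ge d$, then $\|\mathsf F_c\|^2\le(4^qd+\Lambda\sqrt d)/m$.*

*Proof.* Let $\|\psi\|=1$. We have

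$$
\|\mathsf F_c\psi\|^2=m^{-2}\sum\big\langle M_u\hat\psi(\xi),M_{u'}\hat\psi(\xi')\big\rangle,
$$

where the sum is over pairs of moves $(\xi,u,\kappa)$ and $(\xi',u',\kappa')$ of $\mathsf F_c$ with a common end $\zeta$. A move of $\mathsf F_c$ is determined by its link and its end. We distinguish three cases.

*The links have the same letters.* Each move has at most $2^q$ such partners. By Cauchy–Schwarz and (A.2), these terms contribute at most $m^{-2}\cdot2^q\cdot m\cdot2^qd=4^qd/m$.

*The letter sets intersect but differ.* At the cost of a factor two, assume that $u'$ has a letter $a$ outside $u$. A shared letter gives $\kappa'=\pm\kappa$. Hence $\xi_c(a)=\zeta_c(a)=(1,\pm\kappa)$, so $\kappa$ has at most $\Lambda$ possible values for each $\xi$. Each move has at most $\Lambda$ partners. By Cauchy–Schwarz and (A.2), the contribution is at most

$$
m^{-2}(\Lambda d)^{1/2}(\Lambda md)^{1/2}\le\Lambda\sqrt d/m .
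$$

*The letter sets are disjoint.* Let $\omega$ be $\zeta$ with the letters of both links set to zero in sketch $c$. Then $\xi=\omega+\kappa'\cdot u'$ and $\xi'=\omega+\kappa\cdot u$, and all values of $\kappa,\kappa'$ occur. Define

$$
f_{\omega,u}=\sum_\kappa\hat\psi(\omega+\kappa\cdot u)
$$

when $u$ is a link avoiding the support of $\omega_c$, and $f_{\omega,u}=0$ otherwise. Cauchy–Schwarz gives $\sum_{\omega,u}\|f_{\omega,u}\|_2^2\le\Lambda m$.

Write $u=(x,y)$ and $u'=(x',y')$. After summation over $\kappa,\kappa'$, the term belonging to $(\omega,u,u')$ has modulus

$$
|\langle M_uf_{\omega,u'},M_{u'}f_{\omega,u}\rangle|\le\|Q_{x'}Q_x^T\|_F\,\|I_yf_{\omega,u'}\|_2\,\|I_{y'}f_{\omega,u}\|_2 .
$$

Fix $\omega$ and the mode sets of the two links. Then $\sum_{x,x'}\|Q_{x'}Q_x^T\|_F^2=d$. Apply Cauchy–Schwarz first over $(x,x')$ and then over $(y,y')$. By (A.1), the sum is at most $\sqrt d\sum_u\|f_{\omega,u}\|_2^2$. Summing over $\omega$ and the mode sets bounds this case by $\Lambda\sqrt d/m$. ∎

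From here through Appendix A.4 there are two sketches, and $c'$ denotes the one different from $c$. A product is *alternating* if consecutive factors belong to different sketches.

**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. Let $0<\theta<1$ and $K\ge1$, and suppose*

$$
m\ge\theta^{-2}\big(8\cdot4^qd+(K+2)^{C_0q}\rho\big). \tag{A.7}
$$

*For $0\le r\le k\le K$, an alternating product of $r$ operators $\mathsf A_c$ has norm at most $\Lambda\theta^r$ on $\mathcal H_{k-r}$.*

*Proof.* A move of $\mathsf H_c$ uses a letter $a$ from the support of $\xi_c$, either in $x$ or in $y$. By (A.5) and (A.1),

$$
\|\mathsf H_c\phi\|^2\le\frac\Lambda m\sum_\xi\sum_{a\in\operatorname{supp}\xi_c}\Big(\rho\|\hat\phi(\xi)\|_2^2+d\|I_a\hat\phi(\xi)\|_2^2\Big).
$$

Take $\phi=\mathsf T\psi$ with $\mathsf T\in\{\mathsf F_{c'},\mathsf H_{c'}\}$. For the first term, Lemma A.1 gives $\|\phi\|^2\le\Lambda(d/m)\|\psi\|^2$.

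For the second, let $\mathsf L_a$ multiply the coefficient at $\xi$ by $I_a$ when $a\in\operatorname{supp}\xi_c$, and by zero otherwise. This operator ignores sketch $c'$. By (A.6) and (A.2),

$$
\sum_a\|\mathsf L_a\phi\|^2\le\frac\Lambda m\sum_\xi\sum_{a\in\operatorname{supp}\xi_c}\|Q_a\|_F^2\|\hat\psi(\xi)\|_2^2\le\frac{\Lambda\rho}m\|\psi\|^2 .
$$

Hence $\|\mathsf H_c\mathsf T\|\le\Lambda\sqrt{d\rho}/m$. Now use $\Lambda\sqrt{d\rho}\le d+\Lambda^2\rho$, the bound $\rho\ge1$, and Lemma A.2. For a large enough $C_0$, condition (A.7) gives

$$
\|\mathsf F_c\|\le\theta/2,\qquad\|\mathsf H_c\mathsf T\|\le(\theta/2)^2,\qquad\|\mathsf H_c\|\le\Lambda\theta/2 .
$$

Expand the alternating product into $2^r$ products of operators $\mathsf F$ and $\mathsf H$. Read each from the left, grouping every ungrouped $\mathsf H$ with the factor to its right. Only an $\mathsf H$ in the rightmost position can remain alone. Each product therefore has norm at most $\Lambda(\theta/2)^r$. ∎

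### A.3 Bounds for the Remaining Moves

Write $\mathsf D_c=\mathsf D_c'+\mathsf D_c''$, where moves of $\mathsf D_c'$ have a birth and moves of $\mathsf D_c''$ have none.

**Lemma A.4.** *Let $x'$ range over the words on a fixed, possibly empty, set of modes. For any state $w$ of the appropriate dimension,*

$$
\sum_{x'}\|\mathsf D_c'QQ_{x'}^Tw\|^2\le\frac{\Lambda d^2}{m^2}\|w\|^2,\qquad\sum_{x'}\|\mathsf D_c''QQ_{x'}^Tw\|^2\le\frac{\Lambda d}m\|w\|^2. \tag{A.8}
$$

*Consequently, $\|\mathsf D_c\mathsf A_{c'}\|\le\Lambda/\sqrt m$ when $m\ge d$.*

*Proof.* Split the moves into at most $\Lambda$ classes by fixing the modes of $u$ and which positions are born, die or persist. It suffices to treat one class. Write $x=x_0\cup x_1$ and $y=y_0\cup y_1$, where $x_1,y_1$ are the dying letters.

For a given end $\zeta$, there are at most $\Lambda\nu$ choices of $(x_0,y_0,\kappa)$. Here $\nu=1$ if the class has a birth, and $\nu=m$ otherwise. Fix such a choice, so that $\xi$ is a function of $(x_1,y_1)$.

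As $x_1$ varies, the matrices $Q_x$ are disjoint row blocks of $Q_{x_0}$, and likewise for $y$. Therefore, with sums over the admissible $x_1,y_1$,

$$
\Big\|\sum_{x_1}Q_x^T\sum_{y_1}Q_yQ_{x'}^T\hat w(\xi)\Big\|_2^2\le\|Q_{x_0}\|_2^2\,\|Q_{y_0}Q_{x'}^T\|_F^2\sum_{x_1,y_1}\|\hat w(\xi)\|_2^2 .
$$

Apply (A.3) and sum over $x'$ by (A.1). The class contributes at most

$$
\frac{\Lambda\nu}{m^2}\sum_{\text{moves}}\|Q_{x_0}\|_2^2\,\|Q_{y_0}\|_F^2\,\|\hat w(\xi)\|_2^2 .
$$

For a given start $\xi$, there are at most $\Lambda$ choices of the dying letters, the persisting letters and $\kappa$. If there are births, summing the two matrix factors over the born letters gives at most $d^2$, by (A.1). If there are none, their product is at most $d$. This proves (A.8).

Finally, apply (A.8) with $w=I_{y'}\psi$ and sum over $y'$ and the mode sets. For $m\ge d$ this gives $\sum_{u'}\|\mathsf D_cM_{u'}\psi\|^2\le\Lambda\|\psi\|^2$. The last claim follows from (A.6). ∎

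The operator $\mathsf O_c$ need not have small norm. We control it by moving it past earlier steps. Write $\mathsf O_c=\sum_uM_u\mathsf O_{c,u}$, where

$$
\mathsf O_{c,u}\psi=\frac1m\sum_{\substack{\xi,\kappa:\\\text{all letters of }u\text{ persist}}}\hat\psi(\xi)\chi_{\xi+\kappa\cdot u}.
$$

This operator preserves supports and annihilates constant states. It acts only on the tensor factor of sketch $c$, so it commutes with $\mathsf A_{c'}$. Define the weights

$$
w_u=\|M_uQ\|_F^2=\|Q_x^TQ_y\|_F^2\le\min\{\|Q_x\|_F^2,\|Q_y\|_F^2\}\le d .
$$

**Lemma A.5.** *If $m\ge d$, then*

$$
\sum_uw_u\big\|(\mathsf O_{c,u}\mathsf A_c-\mathsf A_c\mathsf O_{c,u})\psi\big\|^2\le\Lambda\|\psi\|^2 .
$$

*Proof.* The commutator applied to $\psi$ equals

$$
m^{-2}\sum_{\xi,u',\kappa,\kappa'}\varepsilon\,M_{u'}\hat\psi(\xi)\chi_\zeta,\qquad\zeta=\xi+\kappa\cdot u+\kappa'\cdot u'.
$$

Here $u'=(x',y')$, and $\varepsilon\in\{0,\pm1\}$ is the difference of the indicators that the two orders of the moves are allowed.

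Let $\mathcal B$ be the set of letters of $u'$ outside $\operatorname{supp}\xi_c$. If either order is allowed, then $\mathcal B$ meets $x'$, and

$$
\operatorname{supp}\zeta_c=\operatorname{supp}\xi_c\cup\mathcal B
$$

contains all letters of both links. This gives two counts.

- Given $(\xi,u')$, there are at most $\Lambda$ choices of $u$.
- Given $(u,\zeta)$, there are at most $\Lambda m$ terms. Indeed, there are at most $\Lambda$ choices of $(u',\mathcal B)$, and for each $\kappa$ a letter of $\mathcal B$ determines $\kappa'$.

Split the terms with $\varepsilon\ne0$ into three classes and apply (A.3) to each.

*The link $u$ avoids $\mathcal B$.* Suppose one order is allowed, and neither $\xi+\kappa\cdot u$ nor $\xi+\kappa'\cdot u'$ vanishes on a letter of $\operatorname{supp}\xi_c$. Then both orders are allowed, and $\varepsilon=0$. Thus $\varepsilon\ne0$ forces $\kappa$ or $\kappa'$ into a set of size at most $\Lambda$ determined by $\xi$. At most $\Lambda m$ pairs $(\kappa,\kappa')$ remain. Using $w_u\le d$ and (A.2), the weighted contribution is at most

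$$
m^{-4}\cdot\Lambda m\cdot\Lambda m\cdot d^2\|\psi\|^2\le\Lambda\|\psi\|^2 .
$$

*The link $u$ meets $\mathcal B$, and $u|_{\mathcal B}\ne\pm u'|_{\mathcal B}$.* The two restrictions are nonzero vectors with entries in $\{0,\pm1\}$, so they are linearly independent over $\mathbb R$. Some $2\times2$ minor is therefore $\pm1$ or $\pm2$. The values of $\zeta_c$ on the corresponding two letters leave at most two choices of $(\kappa,\kappa')\in\mathbb Z_m^2$. Only $\Lambda$ terms now share a frequency, and the contribution is at most

$$
m^{-4}\cdot\Lambda\cdot m^2\cdot d^2\|\psi\|^2\le\Lambda\|\psi\|^2 .
$$

*The restrictions satisfy $u|_{\mathcal B}=\pm u'|_{\mathcal B}$.* The word $x'\cap\mathcal B$ lies entirely in $x$ or entirely in $y$. Hence $w_u\le\|Q_{x'\cap\mathcal B}\|_F^2$. Also $\|M_{u'}v\|_2\le\|I_{y'}v\|_2$. The contribution is at most

$$
m^{-4}\cdot\Lambda m\cdot m^2\sum_{\xi,u'}\|Q_{x'\cap\mathcal B}\|_F^2\,\|I_{y'}\hat\psi(\xi)\|_2^2 .
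$$

Given $\xi$, there are at most $\Lambda$ choices of $x'\setminus\mathcal B$. Summing over $x'\cap\mathcal B$ and $y'$ by (A.1) gives at most $\Lambda(d/m)\|\psi\|^2$. ∎

These bounds combine into the main estimate.

**Lemma A.6.** *Suppose $m\ge C^q\big(d+(K+2)^{Cq}\rho\big)$. Let $v$ be a deterministic vector, and let $c_1,c_2,\dots$ alternate between the two sketches. Define*

$$
\psi_0=v,\qquad\psi_k=\mathsf A_{c_k}\psi_{k-1},\qquad\gamma_k=\mathsf E_{c_k}\psi_{k-1}-\psi_k .
$$

*For $1\le k\le K$,*

$$
\|\psi_k\|\le C^q4^{-k}\sqrt{d/m}\,\|v\|_2,\qquad\|\gamma_k\|\le C^q4^{-k}m^{-1/2}\|v\|_2 .
$$

*Proof.* Take $\|v\|_2=1$, and assume (A.7) for a value of $\theta$ chosen below. Lemmas A.1 and A.3 give

$$
\|\psi_k\|\le\Lambda\theta^{k-1}\sqrt{d/m},\qquad\|\psi_j\|\le\Lambda\theta^j\quad(0\le j\le k).
$$

At the first use of a sketch every letter is born, so $\gamma_1=\gamma_2=0$.

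Let $k\ge3$ and $c=c_k$. Lemmas A.1 and A.4 give

$$
\|(\mathsf G_c+\mathsf D_c)\psi_{k-1}\|\le\Lambda m^{-1/2}\theta^{k-2}.
$$

In $\mathsf O_c\psi_{k-1}$, at most $\Lambda$ links contribute to each frequency. Commuting $\mathsf O_{c,u}$ with $\mathsf A_{c'}$, and then using (A.6) and (A.2),

$$
\|\mathsf O_c\psi_{k-1}\|^2\le\Lambda\sum_u\|M_u\mathsf A_{c'}\mathsf O_{c,u}\psi_{k-2}\|^2\le\frac\Lambda m\sum_uw_u\|\mathsf O_{c,u}\psi_{k-2}\|^2 .
$$

Since $\mathsf O_{c,u}\psi_0=0$, moving $\mathsf O_{c,u}$ to the right gives

$$
\mathsf O_{c,u}\psi_{k-2}=\sum_{\substack{1\le j\le k-2\\c_j=c}}\mathsf A_{c_{k-2}}\cdots\mathsf A_{c_{j+1}}(\mathsf O_{c,u}\mathsf A_c-\mathsf A_c\mathsf O_{c,u})\psi_{j-1}.
$$

Each commutator term lies in $\mathcal H_j$. Minkowski's inequality and Lemmas A.3 and A.5 imply

$$
\Big(\sum_uw_u\|\mathsf O_{c,u}\psi_{k-2}\|^2\Big)^{1/2}\le\sum_j\Lambda\theta^{k-2-j}\theta^{j-1}\le\Lambda\theta^{k-3}.
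$$

Thus $\|\gamma_k\|\le\Lambda\theta^{k-3}m^{-1/2}$.

In both final bounds, $\Lambda\le(k+2)^{C_1q}\le2^{(k+1)C_1q}$ for an absolute constant $C_1$ that does not depend on $\theta$ or $K$. Choose $\theta=2^{-C_1q-2}$. Then $\Lambda\theta^{k-3}\le2^{4C_1q+6}4^{-k}$, and the assumed bound on $m$ implies (A.7). ∎

### A.4 Two TensorSketches for Unconstrained and Rank-constrained Least Squares

*Proof of Theorem 4.1.* The change of variables in Algorithm 1 lets us assume $P=Q$. Set $K=\lceil\log(2d)\rceil$, so that Lemma A.6 applies, and define

$$
\mathbf E=\begin{pmatrix}0&\mathsf E_1\\\mathsf E_2&0\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}0&\mathsf A_1\\\mathsf A_2&0\end{pmatrix},\qquad\mathbf Q=\begin{pmatrix}Q&0\\0&Q\end{pmatrix}.
$$

*Step 1: an approximate inverse.* For a deterministic matrix $V$ with $2s^q$ rows, put $\Psi_k=\mathbf A^kV$ and $\Gamma_k=\mathbf E\Psi_{k-1}-\Psi_k$. These are random matrices. Lemma A.6 applies to each of their columns and each of their two blocks. For $z\in\mathbb C$, let

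$$
\Phi_z=\sum_{k=0}^{K-1}(-z)^k\Psi_k,\qquad\Xi_z=(-z)^K\Psi_K+\sum_{k=1}^K(-z)^k\Gamma_k .
$$

Telescoping gives, for every outcome of the hash tables,

$$
(I+z\mathbf E)\Phi_z=V-\Xi_z. \tag{A.9}
$$

The columns of $\Phi_z-V$ and $\Xi_z$ lie in the complex column space of $\mathbf Q$. By Lemma A.6, Minkowski's inequality and $2^K\ge\sqrt d$,

$$
\mathbb E\sup_{|z|\le2}\|\Phi_z-V\|_F^2\le\frac{C^qd}m\|V\|_F^2,\qquad\mathbb E\sup_{|z|\le2}\|\Xi_z\|_F^2\le\frac{C^q}m\|V\|_F^2. \tag{A.10}
$$

*Step 2: invertibility and convergence.* Take $V=\mathbf Q$, for which $\|V\|_F^2=2d$. By Markov's inequality, there is an event $\mathcal G$ of probability at least $1-C^qd/m$ on which

$$
\|\Xi_z\|_F\le\tfrac12\quad\text{and}\quad\|\Phi_z-\mathbf Q\|_F\le\sqrt d\qquad\text{for all }|z|\le2 .
$$

Let

$$
\widehat E=\mathbf Q^T\mathbf E\mathbf Q=\begin{pmatrix}0&E_1\\E_2&0\end{pmatrix}.
$$

Equation (A.9) gives $(I+z\widehat E)\mathbf Q^T\Phi_z=I-\mathbf Q^T\Xi_z$. On $\mathcal G$ the right side is invertible, so

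$$
\|(I+z\widehat E)^{-1}\|_2\le2(1+\sqrt d)\le4\sqrt d\qquad(|z|\le2). \tag{A.11}
$$

Taking $z=1$ shows that the Schur complement $I-E_2E_1$ is invertible. Cauchy's estimate on the circle $|z|=2$ gives $\|\widehat E^j\|_2\le4\sqrt d\,2^{-j}$, and hence $\|(E_2E_1)^t\|_2\le4\sqrt d\,4^{-t}$.

A round of (4.1) is the map

$$
X\mapsto E_2E_1X+Z_2^TY_2-E_2Z_1^TY_1,
$$

whose fixed point is $\widetilde X$. This proves the convergence claim.

*Step 3: accuracy.* Let $B^\perp=(I-QQ^T)B$. On $\mathcal G$, put $X_2=\widetilde X$, and let $X_1$ be the result of applying the step $c=1$ to $X_2$. The step $c=2$ then takes $X_1$ back to $X_2$. The residuals $\Delta_c=B-QX_c$ therefore satisfy

$$
\Delta_1=B^\perp-\mathsf E_1\Delta_2,\qquad\Delta_2=B^\perp-\mathsf E_2\Delta_1 .
$$

Let $\Delta$ be the stack of $\Delta_1,\Delta_2$, and now let $V$ be the stack of two copies of $B^\perp$. Then $(I+\mathbf E)\Delta=V$. Subtracting (A.9) at $z=1$ gives $(I+\mathbf E)(\Delta-\Phi_1)=\Xi_1$.

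The columns of $\Delta-\Phi_1$ lie in the column space of $\mathbf Q$. Thus (A.11) yields

$$
\|\Delta-V\|_F\le\|\Phi_1-V\|_F+4\sqrt d\,\|\Xi_1\|_F .
$$

The lower block of $\Delta-V$ is $Q(Q^TB-\widetilde X)$. By (A.10),

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|\widetilde X-Q^TB\|_F^2\big]\le\frac{C^qd}m\|B^\perp\|_F^2 .
$$

Markov's inequality and the identity $\|Q\widetilde X-B\|_F^2=\|B^\perp\|_F^2+\|\widetilde X-Q^TB\|_F^2$ complete the proof. ∎

Identity (A.9) holds pointwise, and (A.10) uses only the squared norms of states in $\mathcal H_K$. Each term in such a squared norm involves at most $4K$ letters per mode. The theorem therefore remains true for mutually independent tables that are each $4K$-wise independent.

*Proof of Corollary 4.2.* Here $q=N-1$ and $\rho\le d/R$. Since $\log^{Cq}(4R^q)=O(R)$ at fixed $q$, part (a) follows from Theorem 4.1.

For part (b), we use the reduction to the unconstrained problem from [11]. Apply part (a) with accuracy $\epsilon^2$, and put $X=P^TB$. Then $e:=\|\widetilde X-X\|_F\le\epsilon\|B^\perp\|_F$. Let the subscript $R$ denote a best rank-$R$ approximation. We have

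$$
\|\widetilde X_R-X\|_F\le\|X_R-\widetilde X\|_F+e\le\|X_R-X\|_F+2e .
$$

It follows that $\|P\widetilde X_R-B\|_F\le\|PX_R-B\|_F+2e\le(1+2\epsilon)\|PX_R-B\|_F$. Rescaling $\epsilon$ finishes the proof. ∎

### A.5 Singular Value Bound

*Proof of Theorem 4.4.* Use the setting of Appendix A.1 with $b$ sketches. Restrict to states with values in the column space of $Q$. On these states, $\overline{\mathsf E}=b^{-1}\sum_c\mathsf E_c$ represents multiplication by $Q^TS^TSQ-I$. We bound its norm on $\mathcal H_k$ in four parts. Each relevant frequency is nonzero in at most $\Lambda$ sketches.

*Births and no deaths.* At most $\Lambda$ moves, over all sketches, end at a given frequency. By (A.3) and (A.2), this part has squared norm at most $\Lambda(bm)^{-2}\cdot bm\cdot d=\Lambda d/(bm)$.

*Deaths and no births.* The reverse of the move $(\xi,(x,y),\kappa)$ is $(\zeta,(y,x),\kappa)$, and $(Q_x^TQ_y)^T=Q_y^TQ_x$. This part is therefore the adjoint of the first. It maps $\mathcal H_k$ into itself, so the same bound holds.

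*Births and deaths.* By (A.8) with $x'=\emptyset$, each $\mathsf D_c'$ has norm at most $\Lambda d/m$. It reads and writes only frequencies that are nonzero in sketch $c$. Each frequency is thus read or written by at most $\Lambda$ of these operators. Their average has norm at most $\Lambda d/(bm)$.

*Neither births nor deaths.* Each $\mathsf O_{c,u}$ is an average of partial isometries, and $\|M_uQ\|_2\le\mu$. Each frequency is read or written for at most $\Lambda$ choices of $(c,u)$. This part has norm at most $\Lambda\mu/b$.

Since $bm\ge d$, the norm of $\overline{\mathsf E}$ on $\mathcal H_k$ is at most $t=\Lambda\big(\sqrt{d/(bm)}+\mu/b\big)$. Applying the operator $k$ times to the columns of $Q$ gives

$$
\mathbb E\|Q^TS^TSQ-I\|_2^{2k}\le\mathbb E\|(Q^TS^TSQ-I)^k\|_F^2\le d\,t^{2k}.
$$

The spectral norm exceeds $2t$ with probability at most $d\,4^{-k}$. Take $k=\lceil\log(d/\delta)\rceil$. ∎

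### A.6 Lower Bounds

*Proof of Theorem 4.3(a).* Let each factor matrix consist of the first $R$ columns of the identity. The number of unordered pairs in $[R]^q$ that differ in every mode is $(R(R-1))^q/2\ge m$. Let $Z$ count the pairs whose two multi-indices hash to the same row. Each pair does so with probability $1/m$, so $\lambda=\mathbb EZ\ge1$.

Two distinct pairs give linearly independent links, which have a minor equal to $\pm1$ or $\pm2$. They collide simultaneously with probability at most $2/m^2$. Hence

$$
\Pr[Z>0]\ge\frac{\lambda^2}{\lambda+2\lambda^2}\ge\frac13 .
$$

When $Z>0$, the matrix $SP$ has a nontrivial kernel. Take $B=Px$ with $x$ standard Gaussian, and pad $B$ with zero columns if required. The optimal residual is zero, also under the rank constraint, so the algorithm must recover $x$ exactly.

Given $S$ and $SB$, the component of $x$ in the kernel is still a nondegenerate Gaussian. Exact recovery then has probability zero. Averaging over $x$ gives a fixed input with failure probability at least $1/3$. ∎

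*Proof of Theorem 4.3(b).* We use a standard Gaussian estimation argument. Put $n=s^q$. We may assume that $M\le n$ and that $S$ has orthonormal rows.

Draw the factor matrices independently and uniformly, so that $\mathbb EPP^T=(d/n)I$. Let $B=Px+g$, with independent $x\sim\mathcal N(0,I/M)$ and $g\sim\mathcal N(0,I/n)$. Given $P,S,SB$, the vector $x$ is Gaussian with inverse covariance $MI+nP^TS^TSP$. The trace of this matrix has mean $2Md$.

With probability at least $0.9$, the trace is at most $20Md$, and then at least $d/2$ eigenvalues are at most $40M$. In that case, any output $\tilde x$ satisfies $\|\tilde x-x\|_2^2\ge c_0d/M$ with conditional probability at least $0.9$, for an absolute constant $c_0>0$.

By Markov's inequality, each of the bounds $\|g\|_2^2\le10$ and $\|P^Tg\|_2^2\le10d/n$ holds with probability at least $0.9$. Success of the algorithm implies $\|\tilde x-x-P^Tg\|_2^2\le\epsilon\|g\|_2^2$. All these events hold together with positive probability, so

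$$
\sqrt{c_0d/M}\le\sqrt{10\epsilon}+\sqrt{10d/n}.
$$

This gives $M=\Omega(\min\{n,d/\epsilon\})$. ∎

## B Detailed Proof for Section 5

*Proof of Corollary 5.1.* We first show that the subspaces contain a near-optimal solution, using the mode-by-mode replacement argument of Song, Woodruff and Zhong [18].

Let $\mathcal T_0$ be a best approximation of Tucker rank at most $(R,\dots,R)$. Suppose $\mathcal T_{n-1}$ satisfies the same rank bound and depends only on the sketches of modes below $n$. If it is zero, set $\mathcal T_n=0$. Otherwise, let $P$ be an orthonormal basis for the row space of its mode-$n$ matricization. This basis has at most $R$ columns.

Apply Theorem 4.1 to $P$ and $B=T_{(n)}^T$, with $q=1$, $\rho=1$ and $\delta=1/(20N)$. It requires $O(R/\epsilon)$ rows. Let $\mathcal T_n$ have mode-$n$ matricization $(P\widetilde X)^T$. Then

$$
\|\mathcal T-\mathcal T_n\|_F^2\le(1+\epsilon)\|\mathcal T-\mathcal T_{n-1}\|_F^2 .
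$$

The rows of $\widetilde X$ are linear combinations of the rows of $Y_1,Y_2$. Hence the mode-$n$ fibers of $\mathcal T_n$ lie in the span of $U^{(n)}$. Moreover, $\mathcal T_n$ is a mode-$n$ product of $\mathcal T_{n-1}$ with a matrix, so its fiber spaces in the other modes do not grow.

With probability at least $0.95$, we therefore obtain $\mathcal T_N=U\mathcal L_*$, where $\mathcal L_*$ has Tucker rank at most $(R,\dots,R)$. Its squared error is at most $(1+\epsilon)^N$ times the optimum.

The two core sketches are independent of all the $U^{(n)}$. Apply Theorem 4.1 with $q=N$, $d=k^N$, $\rho\le k^{N-1}$, accuracy $\epsilon^2$ and $\delta=0.05$. It gives $\|\widetilde{\mathcal C}-\mathcal C\|_F\le\epsilon\tau$, where $\mathcal C$ is the exact projected core. For every $\mathcal L$,

$$
\|\mathcal T-U\mathcal L\|_F^2=\tau^2+\|\mathcal C-\mathcal L\|_F^2,
$$

so the triangle inequality proves (5.1). Applying (5.1) to $\mathcal L_*$ and to a best approximation of $\widetilde{\mathcal C}$ proves the last claim. ∎
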